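# How Much Does Foresight Accelerate a Wasserstein Gradient Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Katsoulakis proposed a family of generative flows defined by a mean-field game (MFG) whose agents plan over a time scale $\epsilon$. The family joins Wasserstein gradient flows to optimal-transport flows. We determine how much it can improve on the gradient flow when the energy is the relative entropy to a smooth target $e^{-V}$ on a smooth, compact, strictly convex domain. Suppose $\nabla^2V\succeq-K$ and the initial log-density ratio has oscillation at most $D$. Then, in every dimension, the gradient flow matches the total variation accuracy of the game to any fixed tolerance after running $O\big((1+\epsilon K)\exp(D\sqrt{\epsilon K}/\pi)\big)$ times longer. An explicit bimodal target shows that the constant $D/\pi$ is optimal. In particular, from such starts the gain on log-concave targets is bounded uniformly in $\epsilon$. We also bound the worst error over these starts from both sides by an exponential Dirichlet form, with no curvature assumption. At low temperature, with $\epsilon$ proportional to the inverse temperature, this gives a tunneling law in an Agmon distance.

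**Keywords:** Generative modeling, mean-field games, Wasserstein gradient flow, weighted energy-dissipation, metastability, lower bounds

## 1 Introduction

Many samplers and particle-based generative models move a distribution toward a target by steepest descent in Wasserstein space. For the relative entropy, this descent is the Langevin dynamics (Jordan et al., 1998). It is slow on multimodal targets, because correcting the weights of two modes requires mass to cross a region of low probability.

Zhang and Katsoulakis (2023, Sections 5 and 7.4) embed the gradient flow in a family of mean-field games. Each agent pays for its speed and for its contribution to the energy, and discounts the future at rate $1/\epsilon$. The limit $\epsilon\to0$ is the gradient flow, and the limit $\epsilon\to\infty$ is an optimal-transport flow. They list the intermediate games as a new generative model and leave its merits as a question for later work. We call this model the *relaxed Wasserstein flow*.

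An agent that looks ahead may cross a barrier to reach an underpopulated mode, so there is reason to expect a gain. We compute how large the gain can be. Throughout, we compare the horizon $T$ of the game with the running time of the gradient flow, in the normalization under which the two agree as $\epsilon\to0$. The cost of solving the game is not counted.

**Our contributions:** We take the energy to be the relative entropy to a smooth target on a smooth, compact, strictly convex domain. An initial distribution is *$D$-warm* if its log-density relative to the target has oscillation at most $D$.

- **Characterizing the flow.** The worst error over $D$-warm starts is bounded above and below in terms of one static functional, an exponential Dirichlet form (Theorem 3). The constants depend only on $D$.

- **Limiting the speed-up.** If $\nabla^2V\succeq-K$, the speed-up from any $D$-warm start, at a fixed tolerance, is at most of order $(1+\epsilon K)\exp(D\sqrt{\epsilon K}/\pi)$ (Theorem 6). The bound does not involve the dimension, the size of the domain, or the height of any barrier.

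- **Attaining the speed-up.** A one-dimensional target shows that $D/\pi$ cannot be lowered (Theorem 8). At inverse temperature $\beta$, a planning scale of order $\beta$ changes the Arrhenius law, and we identify the law that replaces it (Theorem 9).

**Related work:** The game is a weighted energy-dissipation problem. Convergence of such problems to gradient flows as $\epsilon\to0$ was proved by Mielke and Stefanelli (2011) in Hilbert spaces and by Rossi et al. (2019) in metric spaces. Bardi and Cardaliaguet (2021) prove a related limit for MFG systems. Those results concern vanishing $\epsilon$, while ours apply at a given $\epsilon$ and on exponentially long horizons. Other MFG designs for generative modeling appear in Gu et al. (2024), Maurais et al. (2025), and Zhao and Chen (2026). We know of no earlier analysis of metastability for the relaxed flow.

Several of our tools come from earlier work. The duality argument is standard for local first-order MFGs (Cardaliaguet, 2015), and maximum principles for their value functions are proved by Muñoz (2022), following Lions. Exponential functionals of a gradient occur in Evans (2003). Our test functions are modeled on the entropies of Kruzhkov (1970), and Theorem 3 is analogous to the weak Poincaré theory of Röckner and Wang (2001). The gradient estimate uses the two-point method of Andrews and Clutterbuck (2013). Distances of the type introduced by Agmon (1982) also arise in single-agent optimal control (Bardi and Kouhkouh, 2022) and in quantum tunneling walks (Liu et al., 2023).

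### 1.1 A preview of results

We write $\mu$ for the target, since the number $\pi$ appears in the results. The relaxation time of the gradient flow is governed by the Dirichlet form $\mathcal E_0$. For the game, this role passes to $\mathcal E_\epsilon$, where

$$
\mathcal E_0(\phi)=\frac12\int|\nabla\phi|^2\,d\mu,\qquad
\mathcal E_\epsilon(\phi)=\frac1\epsilon\int\Big(e^{\frac\epsilon2|\nabla\phi|^2}-1\Big)\,d\mu .
$$

Roughly, a warm distribution $e^\phi\mu$ stays in place while $T\mathcal E_\epsilon(\phi)$ is small. The exponential amplifies steep transitions of $\phi$, and a lower curvature bound limits how steep a transition needs to be. The extremal slope profile is half an ellipse, whose area produces the factor $\pi$.

| Target | Planning scale | Result for $D$-warm starts |
|---|---|---|
| Log-concave | Any $\epsilon$ | Speed-up $O(1)$ at fixed tolerance |
| $\nabla^2V\succeq-K$ | $\epsilon K\to\infty$ | Optimal speed-up exponent $\frac D\pi\sqrt{\epsilon K}$ |
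| $\mu\propto e^{-\beta W}$ | $\epsilon=o(\beta)$ | Speed-up at most $e^{o(\beta)}$ |
| $\mu\propto e^{-\beta W}$, finitely many global minima | $\epsilon=\kappa\beta$ | Worst error given by an Agmon distance |

*Table 1: The relaxed flow compared with the gradient flow.*

## 2 Background on the relaxed Wasserstein flow

Let $\Omega\subset\mathbb R^d$ be compact and strictly convex, with nonempty interior and smooth boundary. Let $\mu=e^{-V}dx$ be a probability measure with $V\in C^\infty(\Omega)$, and set $\mathcal F(\rho)=\mathcal D_{KL}(\rho\|\mu)$. The initial distribution $\rho_0=u_0\mu$ always satisfies $\mathcal F(\rho_0)<\infty$. It is $D$-warm if $e^a\le u_0\le e^b$ for some $a\le0\le b$ with $b-a\le D$.

We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\mathrm{TV}(\rho,\nu)=\sup_A|\rho(A)-\nu(A)|$. A subscript $t$ denotes a time slice. **The letter $C$ denotes constants that depend only on $D$.**

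Let $P_t$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$ with Neumann boundary conditions. It is self-adjoint on $L^2(\mu)$, and the Wasserstein gradient flow of $\mathcal F$ is $\rho_t^{\rm GF}=(P_tu_0)\mu$.

### 2.1 Potential formulation

For $\epsilon,T>0$, the relaxed flow minimizes

$$
\mathcal J(\rho,v)=e^{-T/\epsilon}\mathcal F(\rho_T)+\int_0^Te^{-t/\epsilon}\left(\frac1\epsilon\mathcal F(\rho_t)+\frac12\int|v_t|^2\,d\rho_t\right)dt. \tag{1}
$$

The minimum is over weakly continuous curves of probability measures that start at $\rho_0$ and solve the continuity equation without boundary flux:

$$
\int\zeta_T\,d\rho_T-\int\zeta_s\,d\rho_s=\int_s^T\!\!\int(\partial_t\zeta+v\cdot\nabla\zeta)\,d\rho_t\,dt \tag{2}
$$

for all $s\in[0,T]$ and $\zeta\in C^1([0,T]\times\Omega)$. The generated distribution is $\rho_T$.

If $\mathcal J$ is finite, then $\rho_t=u_t\mu$ for almost every $t$ and for $t=T$. By mollification, (2) then holds for Lipschitz $\zeta$. Zhang and Katsoulakis assume that $\mathcal F$ is geodesically convex, which here means that $V$ is convex. The problem is convex in $(\rho,\rho v)$ for every $V$, so we do not impose this.

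### 2.2 Optimality conditions

For a Lipschitz function $U(t,x)$, put

$$
G=G[U]=U-\epsilon\,\partial_tU+\frac\epsilon2|\nabla U|^2 .
$$

The formal optimality conditions are $v=-\nabla U$, $u=e^G$ and $u_T=e^{U_T}$. We use approximate solutions, so that no regularity of the value function is needed. Define

$$
B(p,q)=p\log\frac pq-p+q\ \ge\ (\sqrt p-\sqrt q)^2,\qquad
\mathsf g[U]=\frac u2|v+\nabla U|^2+\frac1\epsilon B(u,e^G).
$$

**Lemma 1 (Duality and maximum principle).** *Problem (1) has a minimizer, and the curve $\rho$ is unique. There are Lipschitz functions $U^n$ such that*

$$
\int_0^T\!\!\int\mathsf g[U^n]\,d\mu\,dt\to0,\qquad \|e^{U_T^n}-u_T\|_1\to0 .
$$

*If $e^a\le u_0\le e^b$, they can be chosen with $a\le U^n\le b$.*

**Proof.** Let $\lambda_t=e^{-t/\epsilon}$ and

$$
\mathcal J^*(U)=\int U_0\,d\rho_0-\int_0^T\frac{\lambda_t}\epsilon\int(e^G-1)\,d\mu\,dt-\lambda_T\int(e^{U_T}-1)\,d\mu .
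$$

For any admissible pair of finite cost, testing (2) with $\lambda U$ gives

$$
\mathcal J(\rho,v)-\mathcal J^*(U)=\int_0^T\lambda_t\int\mathsf g[U]\,d\mu\,dt+\lambda_T\int B(u_T,e^{U_T})\,d\mu\ \ge0. \tag{3}
$$

The constant curve shows that $\sup\mathcal J^*\le\mathcal F(\rho_0)$.

To see that there is no duality gap, take $\zeta=\lambda U\in C^1$. Then $\mathcal J^*=\int\zeta_0\,d\rho_0-\Theta(L\zeta)$, where $L\zeta=(-\partial_t\zeta,-\nabla\zeta,\zeta_T)$ and

$$
\Theta(\alpha,p,\gamma)=\int_0^T\!\!\int\frac\lambda\epsilon\Big(e^{\epsilon\alpha/\lambda+\epsilon|p|^2/(2\lambda^2)}-1\Big)d\mu\,dt+\lambda_T\int(e^{\gamma/\lambda_T}-1)\,d\mu .
$$

This functional is convex and continuous in the uniform norm. By the Fenchel–Rockafellar theorem, the supremum over $\zeta$ equals the minimum of $\Theta^*(\xi)$ over measures $\xi$ satisfying $\langle\xi,L\zeta\rangle=\int\zeta_0\,d\rho_0$ for all $\zeta$. This constraint is the continuity equation, and its solutions have weakly continuous representatives (Ambrosio et al., 2008, Lemma 8.1.2).

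For a finite, continuous, convex integrand, the conjugate of the integral functional is infinite unless $\xi$ is absolutely continuous, and is then the integral of the pointwise conjugate (Rockafellar, 1971). At $(u,uv)$ the pointwise conjugate is $\frac\lambda\epsilon B(u,1)+\frac\lambda2u|v|^2$, and the terminal term gives $\lambda_TB(u_T,1)$. Thus $\Theta^*=\mathcal J$ on the constraint set.

Hence a minimizer exists, and (3) tends to zero along any maximizing sequence. This gives both limits. It also gives uniqueness, because $e^{G[U^n]/2}\to\sqrt u$ in $L^2(dt\,d\mu)$ for every minimizer.

Finally, let $\widetilde U$ be $\min(U,c)$ or $\max(U,c)$, and put $w=U-\widetilde U$. Where $w\ne0$, we have $G[\widetilde U]=c$. Almost everywhere on $\{w=0\}$, the derivatives of $w$ vanish. Convexity of the exponential therefore gives

$$
e^{G[U]}-e^{G[\widetilde U]}\ge e^c(w-\epsilon\partial_tw),\qquad e^{U_T}-e^{\widetilde U_T}\ge e^cw_T .
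$$

Since $\frac\lambda\epsilon(w-\epsilon\partial_tw)=-\partial_t(\lambda w)$, integration yields

$$
\mathcal J^*(\widetilde U)-\mathcal J^*(U)\ge\int w_0\,(e^c-u_0)\,d\mu .
$$

If $e^a\le u_0\le e^b$, the right side is nonnegative for truncation from above at $b$ and from below at $a$. ∎

The following identity is used in both directions of our analysis. Put $y=\epsilon\partial_tU$, $z=\frac\epsilon2|\nabla U|^2$, and

$$
R=e^G-e^U+\epsilon\,\partial_te^U=e^U\big(e^{z-y}-1+y\big)\ \ge0 .
$$

Then, almost everywhere,

$$
u\,(\partial_tU+v\cdot\nabla U)=\partial_te^U+\mathsf g[U]-\frac u2|v|^2-\frac1\epsilon B(u,e^U)-\frac1\epsilon R . \tag{4}
$$

To verify it, substitute $\partial_tU=(U-G)/\epsilon+\frac12|\nabla U|^2$ and use $u(U-G)=B(u,e^G)-B(u,e^U)+e^U-e^G$.

## 3 Characterizing the relaxed flow by an exponential Dirichlet form

### 3.1 An approximate comparison principle

We first show that the flow nearly respects any ceiling $e^\phi\mu$ of small energy. Set

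$$
\widehat{\mathcal E}_\epsilon(\phi)=\min\Big\{\mathcal E_\epsilon(\phi),\ \tfrac12\|\nabla\phi\|_\infty^2\Big\}.
$$

**Proposition 2.** *Let $b\ge0$ and let $\phi\le b$ be Lipschitz on $\Omega$. For every $s\in[0,T]$ with $\rho_s\ll\mu$, the relaxed flow satisfies*

$$
\int(u_T-e^\phi)_+\,d\mu\le\int(u_s-e^\phi)_+\,d\mu+3e^b\sqrt{T\,\widehat{\mathcal E}_\epsilon(\phi)} .
$$

No warmness is required here.

**Proof.** Fix $\sigma>0$. Choose a nondecreasing $C^1$ function $\Phi$ that equals $0$ on $(-\infty,-\sigma]$, equals $1$ on $[0,\infty)$, and has $\Phi'\le2/\sigma$. Suppressing the dependence on $x$, define

$$
H(w)=\int_0^w\Phi(\log r-\phi)\,dr .
$$

This function is convex and $1$-Lipschitz, and

$$
(w-e^\phi)_+\le H(w)\le(w-e^\phi)_++\sigma e^b. \tag{5}
$$

For $U=U^n$, let

$$
Y_t=\int\Big[H(e^{U_t})+\Phi(U_t-\phi)\,(u_t-e^{U_t})\Big]d\mu .
$$

Test (2) with $\Phi(U-\phi)$ and apply (4). The term containing $\partial_te^U$ cancels, because $\partial_t\big[e^U\Phi(U-\phi)-H(e^U)\big]=\Phi'(U-\phi)\,\partial_te^U$. Using $R\ge0$ and $-v\cdot\nabla\phi-\frac12|v|^2\le\frac12|\nabla\phi|^2$, we obtain

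$$
Y_T-Y_s\le\int_s^T\!\!\int\Phi'(U-\phi)\left(\mathsf g[U]+\frac u2|\nabla\phi|^2-\frac1\epsilon B(u,e^U)\right)d\mu\,dt .
$$

The last two terms in parentheses sum to at most $\frac u2\|\nabla\phi\|_\infty^2$. Since $B(u,e^{U+\epsilon|\nabla\phi|^2/2})\ge0$, their sum is also at most

$$
\frac{e^U}\epsilon\Big(e^{\frac\epsilon2|\nabla\phi|^2}-1\Big).
$$

Wherever $\Phi'(U-\phi)\ne0$, we have $U\le\phi\le b$. Therefore

$$
Y_T-Y_s\le\frac2\sigma e^b\,T\,\widehat{\mathcal E}_\epsilon(\phi)+o(1)\qquad(n\to\infty).
$$

Convexity gives $Y_s\le\int H(u_s)\,d\mu$, and Lemma 1 gives $Y_T\to\int H(u_T)\,d\mu$. Now use (5) and optimize over $\sigma$. ∎

### 3.2 Two-sided bounds on the error

Fix $D>0$, and let $\mathrm{err}_\epsilon(T)$ be the supremum of $\mathrm{TV}(\rho_T,\mu)$ over $D$-warm starts. Its static counterpart is

$$
\Gamma_\epsilon(r)=\sup\Big\{\mathrm{TV}(e^\phi\mu,\mu):\ \phi\text{ Lipschitz},\ \operatorname{osc}\phi\le D,\ \int e^\phi d\mu=1,\ \mathcal E_\epsilon(\phi)\le r\Big\}.
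$$

**Theorem 3.** *For every target as in Section 2 and all $\epsilon,T,\eta>0$,*

$$
\Gamma_\epsilon\!\left(\frac{\eta^2}T\right)-3e^D\eta\ \le\ \mathrm{err}_\epsilon(T)\ \le\ \Gamma_\epsilon\!\left(\frac CT\right)+C\sqrt{\frac\epsilon T}.
$$

For the upper bound we average the value function over a window in which little is dissipated. The averaging is needed because minimizing $R$ pointwise over $y$ leaves only $e^Uz$, which controls $\mathcal E_0$ but not $\mathcal E_\epsilon$.

**Proof.** Let $\phi$ be admissible for $\Gamma_\epsilon(\eta^2/T)$, and start from $\rho_0=e^\phi\mu$. Proposition 2 gives $\mathrm{TV}(\rho_T,\rho_0)\le3e^D\eta$, which proves the lower bound.

For the upper bound we may assume $T\ge\epsilon$. Given a $D$-warm start, use Lemma 1 to fix a Lipschitz $U$ with values in $[a,b]$ and $\iint\mathsf g[U]\le1$. Testing (2) with $U$ and using (4) gives

$$
\frac1\epsilon\int_0^T\!\!\int\big(B(u,e^U)+R\big)\,d\mu\,dt\le D+e^D+1 .
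$$

The interval $[0,T]$ contains at least $T/(2\epsilon)$ nonoverlapping intervals of length $\epsilon$. Writing $\langle\cdot\rangle$ for a time average, one of these intervals, $I$, satisfies

$$
\int\big\langle B(u,e^U)+R\big\rangle\,d\mu\le C\epsilon/T. \tag{6}
$$

Set $\phi=\langle U\rangle$. Then $\operatorname{osc}\phi\le D$ and $\frac\epsilon2|\nabla\phi|^2\le\langle z\rangle$. Also $|\langle y\rangle|\le D$, since $\langle y\rangle$ is the increment of $U$ across $I$. By Jensen's inequality,

$$
e^D\langle R\rangle\ \ge\ e^{\langle z\rangle-\langle y\rangle}-1+\langle y\rangle\ \ge\ e^{-\langle y\rangle}\big(e^{\langle z\rangle}-1\big)\ \ge\ e^{-D}\Big(e^{\frac\epsilon2|\nabla\phi|^2}-1\Big).
$$

With (6), this gives $\mathcal E_\epsilon(\phi)\le C/T$.

Next, $e^DR\ge e^{-y}-1+y\ge\frac13\min(y^2,|y|)$. Hence (6) and the Cauchy–Schwarz inequality give $\int\langle|y|\rangle\,d\mu\le C\sqrt{\epsilon/T}$. For every $s\in I$ we have $|U_s-\phi|\le\langle|y|\rangle$. Choose $s\in I$ with $\rho_s\ll\mu$ and $\int B(u_s,e^{U_s})\,d\mu\le C\epsilon/T$. Since $B(p,q)\ge(\sqrt p-\sqrt q)^2$,

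$$
\|u_s-e^\phi\|_1\le\|u_s-e^{U_s}\|_1+e^D\|U_s-\phi\|_1\le C\sqrt{\epsilon/T}.
$$

Add a constant to $\phi$ so that $\int e^\phi d\mu=1$. This at most doubles the last distance, so

$$
\mathrm{TV}(\rho_s,\mu)\le\Gamma_\epsilon(C/T)+C\sqrt{\epsilon/T}.
$$

Finally, Proposition 2 applied to the zero function gives $\mathrm{TV}(\rho_T,\mu)\le\mathrm{TV}(\rho_s,\mu)$. ∎

## 4 The largest speed-up over the Wasserstein gradient flow

In this section we assume $\nabla^2V\succeq-K$ with $K\ge0$, and write

$$
S_0=\exp\Big(\frac D\pi\sqrt{\epsilon K}\Big),\qquad S=(1+\epsilon K)\,S_0 .
$$

### 4.1 Comparing the two Dirichlet forms

The ratio $\mathcal E_\epsilon(f)/\mathcal E_0(f)$ is unbounded. It can be controlled if we may replace $f$ by a nearby function.

**Lemma 4 (Regularization).** *Let $f:\Omega\to[a,b]$ be Lipschitz, where $b-a=D>0$. There is a Lipschitz function $\phi:\Omega\to[a,b]$ with*

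$$
\mathcal E_\epsilon(\phi)+\frac1{2\epsilon}\|\phi-f\|_2^2\le CS_0\,\mathcal E_0(f).
$$

*If $\epsilon K\le1$, then also $\|\nabla\phi\|_\infty^2\le C/\epsilon$.*

**Proof.** Rescaling space by $\sqrt\epsilon$ reduces the claim to $\epsilon=1$, with $\nabla^2V\succeq-k$. Here $k$ is the larger of $1$ and the original value of $\epsilon K$.

*Step 1: a one-dimensional profile.* Define $r_0>0$ by $r_0^2=2D/(\pi\sqrt k)$. On $[0,r_0]$ let

$$
q(r)=\Big(\sqrt k\,r_0+\frac D2(r_0-r)\Big)e^{k(r_0^2-r^2)/2}.
$$

This function is positive and decreasing, and

$$
q'+krq\le-D/2. \tag{7}
$$

Define $\omega$ by $\omega(0)=0$ and $\omega'e^{(\omega')^2/2}=q$, and put $\Lambda=\omega'(0)=\max\omega'$. Since $p\mapsto pe^{p^2/2}$ is increasing, $\omega'(r)\ge\sqrt{k(r_0^2-r^2)}$. Consequently,

$$
2\omega(r_0)\ge\frac\pi2\sqrt k\,r_0^2=D,\qquad
e^{\Lambda^2/2}=\frac{q(0)}\Lambda\le\Big(1+\frac D2\Big)e^{D\sqrt k/\pi}\le CS_0. \tag{8}
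$$

*Step 2: a uniformly elliptic problem.* Choose a smooth nondecreasing function $m$ on $[0,\infty)$ that equals $e^{p^2/2}$ on $[0,\Lambda]$, is eventually constant, and is at most $2e^{\Lambda^2/2}$. Let $A(p)=\int_0^ps\,m(s)\,ds$, and let $\phi\in H^1(\Omega)$ minimize

$$
\int\Big(A(|\nabla\phi|)+\frac12(\phi-f)^2\Big)d\mu .
$$

Truncation shows that $a\le\phi\le b$. The map $\xi\mapsto A(|\xi|)$ is smooth, with Hessian bounded above and below by positive constants. So $\phi$ is a bounded weak solution of a uniformly elliptic conormal problem. Such solutions are $C^{1,\alpha}$ up to the boundary (Lieberman, 1988). Since $f$ is Lipschitz, Schauder theory also makes $\phi$ of class $C^2$ in the interior. It satisfies $\partial_n\phi=0$ on $\partial\Omega$ and

$$
\nabla\cdot\big(m(|\nabla\phi|)\nabla\phi\big)-m(|\nabla\phi|)\,\nabla V\cdot\nabla\phi=\phi-f. \tag{9}
$$

*Step 3: the gradient bound.* We claim that

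$$
Z(x,x')=\phi(x')-\phi(x)-2\omega(|x'-x|/2)\le0\qquad\text{whenever }|x'-x|\le2r_0 .
$$

Otherwise $Z$ has a positive maximum at some pair $(x,x')$. Write $x'-x=2r\mathbf e$ with $|\mathbf e|=1$. By (8), $0<r<r_0$.

If $x'\in\partial\Omega$, the inward normal derivative of $Z$ in $x'$ is $\omega'(r)\,\mathbf e\cdot n(x')$. This is positive by strict convexity, contradicting maximality. The same argument excludes $x\in\partial\Omega$.

Both points are therefore interior, and $\nabla\phi(x)=\nabla\phi(x')=p\,\mathbf e$ with $p=\omega'(r)\in(0,\Lambda]$. Moving the points apart along $\mathbf e$, or translating both along a unit vector $\mathbf e'\perp\mathbf e$, gives

$$
\partial_{\mathbf e}^2\phi(x')-\partial_{\mathbf e}^2\phi(x)\le2\omega''(r),\qquad
\partial_{\mathbf e'}^2\phi(x')-\partial_{\mathbf e'}^2\phi(x)\le0 .
$$

At either point, the left side of (9) equals

$$
A''(p)\,\partial_{\mathbf e}^2\phi+m(p)\big(\Delta\phi-\partial_{\mathbf e}^2\phi\big)-A'(p)\,\partial_{\mathbf e}V .
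$$

The curvature bound gives $\partial_{\mathbf e}V(x')-\partial_{\mathbf e}V(x)\ge-2kr$. Subtract the two instances of (9), and use $A'(\omega')=q$ and (7):

$$
(\phi-f)(x')-(\phi-f)(x)\le2A''(p)\,\omega''(r)+2krA'(p)=2(q'+krq)\le-D .
$$

But $\phi(x')>\phi(x)$ and $\operatorname{osc}f\le D$, so the left side exceeds $-D$. This contradiction proves the claim, and hence $|\nabla\phi|\le\Lambda$.

*Step 4: conclusion.* We now have $A(|\nabla\phi|)=e^{|\nabla\phi|^2/2}-1$. Using $f$ as a competitor,

$$
\mathcal E_1(\phi)+\frac12\|\phi-f\|_2^2\le\int A(|\nabla f|)\,d\mu\le2e^{\Lambda^2/2}\mathcal E_0(f).
$$

Both assertions follow from (8). ∎

The next estimate also covers horizons shorter than $\epsilon$.

**Corollary 5.** *For $f$ as in Lemma 4 and every $T>0$,*

$$
\mathcal K(f):=\inf_\phi\Big\{T\,\widehat{\mathcal E}_\epsilon(\phi)+\|\phi-f\|_2^2\Big\}\le C\sqrt{S\,T\,\mathcal E_0(f)},
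$$

*where the infimum is over Lipschitz $\phi:\Omega\to[a,b]$.*

**Proof.** Let $E=\mathcal E_0(f)$, which we may assume positive. A constant $\phi$ gives $\mathcal K\le D^2$, and Lemma 4 gives $\mathcal K\le C(T+\epsilon)S_0E$. If $T\ge\epsilon$, take the geometric mean of these two bounds.

If $T<\epsilon$, apply Lemma 4 again with $\epsilon$ replaced by $\epsilon'=\min(1/K,\sqrt{T/E})$. Its gradient bound yields $\mathcal K\le C(T/\epsilon'+\epsilon'E)\le C(TK+\sqrt{TE})$. Therefore

$$
\mathcal K\le C\big(\min(\epsilon S_0E,\,TK)+\sqrt{TE}\big)\le C\big(\sqrt{\epsilon KS_0TE}+\sqrt{TE}\big)\le C\sqrt{STE}.\qquad∎
$$

### 4.2 A dimension-free lower bound

We can now compare the two flows from the same initial distribution.

**Theorem 6.** *In the setting of Section 2, suppose $\nabla^2V\succeq-K$ with $K\ge0$. For every $D$-warm $\rho_0$ and all $\epsilon,T,t>0$,*

$$
\mathrm{TV}(\rho_T,\mu)\ \ge\ \mathrm{TV}(\rho_t^{\rm GF},\mu)-C\left((1+\epsilon K)\,e^{\frac D\pi\sqrt{\epsilon K}}\;\frac Tt\right)^{1/5}. \tag{10}
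$$

*More generally, fix $a\le0\le b$ with $b-a=D>0$. Then (10) holds for every $\rho_0$ of finite relative entropy after subtracting*

$$
\delta_0=\int\big[(u_0-e^b)_++(e^a-u_0)_+\big]\,d\mu
$$

*from its right side.*

The proof shows that the game nearly conserves every bounded observable of small Dirichlet energy. We cut the observable into layers and stretch each layer over the whole range $[a,b]$. The comparison principle then controls the mass in that layer.

**Proof.** It suffices to prove the general statement, and we may assume $ST\le t$. Let $f:\Omega\to[0,1]$ be Lipschitz with $\mathcal E_0(f)\le1/t$. For an integer $N\ge1$ and $0\le j<N$, put

$$
\chi_j=\min\{1,(Nf-j)_+\},\qquad f_j=b-D\chi_j,\qquad \Omega_j=\{0<\chi_j<1\}.
$$

The sets $\Omega_j$ are disjoint, $f=\frac1N\sum_j\chi_j$, and $\frac1N\sum_j\mathcal E_0(f_j)\le D^2N/t$.

Checking the cases $\chi_j=0$, $\chi_j=1$ and $0<\chi_j<1$ separately gives

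$$
\chi_j(u_T-u_0)\le(u_T-e^{f_j})_+-(u_0-e^{f_j})_++2e^b\mathbf 1_{\Omega_j}+(u_0-e^b)_++(e^a-u_0)_+ .
$$

Replacing $f_j$ by a Lipschitz $\phi:\Omega\to[a,b]$ changes the integral of the first two terms by at most $2e^b\|\phi-f_j\|_2$. Proposition 2 therefore gives

$$
\int\chi_j\,d(\rho_T-\rho_0)\le C\sqrt{\mathcal K(f_j)}+C\mu(\Omega_j)+\delta_0 .
$$

Average over $j$, using Corollary 5 and the concavity of the fourth root:

$$
\int f\,d(\rho_T-\rho_0)\le C\Big(\frac{NST}t\Big)^{1/4}+\frac CN+\delta_0 .
$$

For $N=\lceil(t/(ST))^{1/5}\rceil$, the right side is at most $C(ST/t)^{1/5}+\delta_0$.

Now take $f=1-P_t\mathbf 1_A$ for a Borel set $A$. This function is smooth on $\Omega$, and the spectral theorem gives $\mathcal E_0(f)\le1/t$. By self-adjointness,

$$
\rho_t^{\rm GF}(A)-\mu(A)=\int f\,d(\rho_T-\rho_0)+\int f\,d(\mu-\rho_T)\le C\Big(\frac{ST}t\Big)^{1/5}+\delta_0+\mathrm{TV}(\rho_T,\mu).
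$$

Taking the supremum over $A$ completes the proof. ∎

**Remark 7 (Geodesically convex energies).** Under the convexity hypothesis of Zhang and Katsoulakis (2023), we have $K=0$ and $S=1$. From a $D$-warm start, the gradient flow at time $C\eta^{-5}T$ is then as accurate as the game up to $\eta$, for every $\epsilon$ and in every dimension.

### 4.3 An example with the optimal exponent

The extremal target has curvature exactly $-K$ and two modes at the ends of an interval.

**Theorem 8.** *Fix $0<D'<D$. Let*

$$
\Omega=[-\sqrt\epsilon,\sqrt\epsilon],\qquad d\mu\propto e^{Kx^2/2}dx,\qquad u_0(x)=1+\tanh(D/2)\operatorname{sign}x .
$$

*This start is $D$-warm. There are horizons $T$ such that, for $t=e^{\frac{D'}\pi\sqrt{\epsilon K}}\,T$ and as $\epsilon K\to\infty$,*

$$
\mathrm{TV}(\rho_T,\mu)\le\tfrac12\tanh(D'/2)+o(1),\qquad
\mathrm{TV}(\rho_t^{\rm GF},\mu)\ge\tfrac12\tanh(D/2)-o(1).
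$$

*In particular, (10) is false if $D/\pi$ is replaced by any smaller constant, whatever the value of $C$.*

The initial error is $\frac12\tanh(D/2)$. Thus the game removes a fixed part of the error by time $T$, while the gradient flow has made no progress by time $t$.

**Proof.** Rescale space by $\sqrt\epsilon$ and time by $\epsilon$. Then $\epsilon=1$, $\Omega=[-1,1]$ and $d\mu=Z^{-1}e^{kx^2/2}dx$, where $k$ is the original $\epsilon K$ and $Z\ge e^{k/8}$. Take

$$
t=Z/k,\qquad T=t\,e^{-D'\sqrt k/\pi},
$$

so that $T\to\infty$.

For the gradient flow, let $f$ be $\sqrt k\,x$ clipped to $[-1,1]$. Then $\|f-\operatorname{sign}\|_2\to0$ and $t\int(f')^2d\mu\le2\sqrt{e/k}$. The spectral theorem gives

$$
\int fP_tf\,d\mu\ge\|f\|_2^2-t\int(f')^2d\mu=1-o(1).
$$

Hence $\|P_t\operatorname{sign}\|_1\ge1-o(1)$, which proves the second estimate.

For the game, Theorem 3 reduces the task to bounding $\Gamma_1(C/T)$. Let $\phi$ be admissible for this supremum, and define

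$$
\alpha=\log\frac{CZ}T=\frac{D'}\pi\sqrt k+O(\log k),\qquad
\psi(x)=\alpha-\frac{kx^2}2,\qquad
\theta=\big(e^{(\phi')^2/2}-1\big)e^{-\psi}.
$$

The energy constraint reads $\int_{-1}^1\theta\,dx\le1$. Since $\log(1+\theta e^\psi)\le\psi_++\theta\min(1,e^\psi)$,

$$
|\phi'|\le\sqrt{2\psi_+}+\sqrt{2\theta\min(1,e^\psi)} .
$$

The first term is supported in $[-r,r]$, where $r=\sqrt{2\alpha/k}\to0$. Its integral is the area of half an ellipse, $\pi\alpha/\sqrt k=D'+o(1)$. By the Cauchy–Schwarz inequality, the integral of the second term is at most $\big(2\int_{-1}^1\min(1,e^\psi)\,dx\big)^{1/2}$, which tends to zero.

So, uniformly over admissible $\phi$, the function $\phi$ is within $o(1)$ of a constant on each of $[-1,-r]$ and $[r,1]$. The two constants differ by at most $D'+o(1)$. Each interval has $\mu$-mass $\frac12-o(1)$, and $|\phi|\le D$. Therefore $\mathrm{TV}(e^\phi\mu,\mu)\le\frac12\tanh(D'/2)+o(1)$.

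For the last assertion, suppose (10) held with $D''/\pi$ for some $D''<D$. Choose a positive $D'\in(D'',D)$. The subtracted term in (10) would then tend to zero on this example, forcing $\tanh(D'/2)\ge\tanh(D/2)$. ∎

## 5 From the Arrhenius law to a tunneling law

Let $d\mu_\beta=Z_\beta^{-1}e^{-\beta W}dx$, with $\Omega$ and $W\in C^\infty(\Omega)$ fixed. The relaxation time of the gradient flow grows exponentially in $\beta$, at a rate given by a barrier height (Holley et al., 1989). Here $K=O(\beta)$, so Theorem 6 limits the speed-up from $D$-warm starts to $e^{o(\beta)}$ when $\epsilon=o(\beta)$. The first scale at which the exponent can change is $\epsilon=\kappa\beta$.

Assume that $\min W=0$ is attained exactly at $x_1,\dots,x_m$, and that $\mu_\beta$ converges weakly to $\sum_iw_i\delta_{x_i}$ with all $w_i>0$. For $h>0$, define the Agmon distance

$$
d_h(x,x')=\inf_\gamma\int_0^1\sqrt{2\big(W(\gamma(s))-h\big)_+}\;|\dot\gamma(s)|\,ds,
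$$

where $\gamma$ ranges over Lipschitz paths in $\Omega$ from $x$ to $x'$. Let $\mathcal L(h)$ be the maximum of $\frac12\sum_i|q_i-w_i|$ over positive probability vectors $q$ satisfying

$$
\Big|\log\frac{q_i}{w_i}-\log\frac{q_j}{w_j}\Big|\le\min\Big\{D,\ \frac{d_h(x_i,x_j)}{\sqrt\kappa}\Big\}\qquad\text{for all }i,j. \tag{11}
$$

The function $\mathcal L$ is nonincreasing, so it has at most countably many discontinuities.

**Theorem 9.** *Under these assumptions, fix $\kappa,D>0$, and let $h>0$ be a continuity point of $\mathcal L$. For the target $\mu_\beta$,*

$$
\lim_{\beta\to\infty}\mathrm{err}_{\kappa\beta}\big(e^{\beta h}\big)=\mathcal L(h).
$$

**Proof.** Write $\epsilon=\kappa\beta$ and $T=e^{\beta h}$. Since $W$ is Lipschitz and $\Omega$ is convex, $c\beta^{-d}\le Z_\beta\le|\Omega|$ for large $\beta$, with $c>0$ independent of $\beta$.

For the lower bound, take $h'>h$ and a vector $q$ satisfying (11) at level $h'$. Put $g_i=\log(q_i/w_i)$ and

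$$
\phi(x)=\min\Big\{\max_ig_i,\ \min_i\big(g_i+d_{h'}(x,x_i)/\sqrt\kappa\big)\Big\}.
$$

Then $\phi(x_i)=g_i$, $\operatorname{osc}\phi\le D$, and $\frac\kappa2|\nabla\phi|^2\le(W-h')_+$ almost everywhere. Hence

$$
T\,\mathcal E_\epsilon(\phi)\le\frac{|\Omega|}{\epsilon Z_\beta}\,e^{-\beta(h'-h)}\to0 .
$$

By weak convergence, $\int e^\phi d\mu_\beta\to1$ and $\int|e^\phi-1|\,d\mu_\beta\to\sum_i|q_i-w_i|$. After normalizing $\phi$, Theorem 3 gives $\liminf\mathrm{err}_\epsilon(T)\ge\mathcal L(h')$. Now let $h'\downarrow h$.

For the upper bound, let $\phi_\beta$ be admissible for $\Gamma_\epsilon(C/T)$ and within $o(1)$ of that supremum. Set

$$
X_\beta=\frac\kappa2|\nabla\phi_\beta|^2-(W-h)_+ .
$$

The energy constraint implies

$$
\int_\Omega e^{\beta X_\beta}dx\le|\Omega|+e^{\beta h}Z_\beta\,\epsilon\,\mathcal E_\epsilon(\phi_\beta)\le|\Omega|(1+C\kappa\beta).
$$

Thus $(X_\beta)_+\to0$ in $L^p(dx)$ for every finite $p$. Since $|\phi_\beta|\le D$, the family is bounded in $W^{1,p}(\Omega)$. Take $p>d$. Every subsequence then has a further subsequence that converges uniformly, and weakly in $W^{1,p}$, to some $\phi$.

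By weak lower semicontinuity, $\frac\kappa2|\nabla\phi|^2\le(W-h)_+$ almost everywhere. Mollifying and integrating along paths gives $|\phi(x_i)-\phi(x_j)|\le d_h(x_i,x_j)/\sqrt\kappa$. So $q_i=w_ie^{\phi(x_i)}$ is a probability vector satisfying (11), and $\limsup\Gamma_\epsilon(C/T)\le\mathcal L(h)$. Since $\epsilon/T\to0$, Theorem 3 completes the proof. ∎

**Remark 10 (Two modes).** For two modes of equal weight,

$$
\mathcal L(h)=\frac12\tanh\left(\frac12\min\Big\{D,\frac{d_h(x_1,x_2)}{\sqrt\kappa}\Big\}\right).
$$

The game begins to correct the worst start once $d_h(x_1,x_2)<D\sqrt\kappa$, a condition that involves the width of the barrier as well as its height. However, $d_h(x_1,x_2)>0$ whenever $h$ is below the mountain-pass height between the modes. For every finite $\kappa$, driving the worst error to zero still requires the full Arrhenius exponent.

## 6 Discussion and outlook

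For the relative entropy and $D$-warm starts, the possible benefit of planning is governed by the product $\epsilon K$. It is a bounded factor for log-concave targets, and its optimal exponential rate for semiconvex potentials is $D\sqrt{\epsilon K}/\pi$. Several questions remain.

- **Cold starts.** Theorem 6 applies to every start of finite entropy, but it is informative only when $\delta_0$ is small. A fixed reference distribution at low temperature usually fails this condition, so its initial transient needs a separate analysis.

- **Lower-order factors.** We have shown only that the exponential rate in (10) is optimal. We do not know whether the factor $1+\epsilon K$ is needed, and we have not optimized the power $1/5$.

- **Other energies.** The exponential in $\mathcal E_\epsilon$ comes from the convex conjugate of $u\log u$. Other divergences should lead to other forms, and possibly to larger gains over their own gradient flows.

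- **Computation.** Our results concern exact solutions. Whether the speed-up in Theorem 8 can pay for the cost of solving a forward-backward system is open.
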